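\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,natbib,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Exact Coarse Revenue Guarantees beyond Common Values and beyond First Price}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The coarse revenue guarantee of an auction is the infimum of its expected revenue over Bayes coarse correlated equilibria. \citet{Zhang2026} computed it for the first-price auction with pure common values and gave lower bounds for other priors. I compute it in closed form for every bounded symmetric prior on the values of $N$ buyers, with arbitrary correlation. The formula covers every auction whose price puts weight $\theta\in[0,1/N]$ on the second-highest bid and the rest on the highest, and it shows that the first-price auction is not the best standard auction. For bounded asymmetric priors, I give an exact variational formula for the first-price guarantee. For bounded pure common values, I find the supremum of the guarantee over all finite, or compact and continuous, mechanisms with voluntary participation.
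\end{abstract}

\section{Introduction}

A seller who faces no-regret bidding algorithms can rely on little about their behavior. She knows that, in the long run, none of them would have done better with one fixed bid. The joint distributions of values and bids with this property are the Bayes coarse correlated equilibria (BCCE), and the infimum of revenue over them is the \textbf{coarse revenue guarantee} (CRG). A fixed bid conditions on nothing, not even on the buyer's own value, which the buyer need not know.

The main theorem of \citet{Zhang2026} gives this guarantee for the first-price auction when all buyers have the same value. Its counterpart for Bayesian bidders, due to \citet{BBM2017}, allows values to differ under a symmetric prior. For such priors Zhang obtains a lower bound and asks whether it is attained. Zhang also asks whether the first-price auction is the best standard auction, and which mechanism is optimal. I answer the first two questions, and the third for pure common values. Values are bounded throughout.

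\paragraph{Symmetric priors}
Theorem \ref{thm:main} gives the exact guarantee for every symmetric prior. Let $F$ be the distribution of the \emph{average} of the $N$ values, let $\Phi(q)=\int_0^qF^{-1}$, and let $W$ be the expected \emph{highest} value. The first-price guarantee is $W-NK^*$, where $K^*$ is the largest solution of
\[
W-NK=\int_0^1\frac{(\Phi(q)-K)^+}{q}\,dq .
\]
With pure common values this is Zhang's theorem. Zhang's lower bound for other symmetric priors has one buyer's marginal in place of $F$, and the difference can be large. With independent values uniform on $[0,1]$, the bound tends to $1/4$ as $N$ grows, while the guarantee tends to $1/2$.

\paragraph{Asymmetric priors}
Without symmetry one cannot average the buyers' constraints without loss. I use a different construction, which caps the price at the highest value and weakly lowers every buyer's regret in every state. It reduces the first-price problem, under any prior, to the choice of one price and one winner (Proposition \ref{prop:reduction}). Theorem \ref{thm:arbitrary} then gives an exact variational formula. For two buyers with proportional values, the guarantee is a minimum over two numbers.

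\paragraph{Ranking across auctions}
Theorem \ref{thm:main} also covers auctions that put weight $\theta\le1/N$ on the second-highest bid. Take a non-degenerate symmetric prior under which two buyers sometimes both have positive values. Then the guarantee strictly increases with $\theta$ on this range, so the first-price auction is not the best standard auction. With two buyers and a common value uniform on $[0,1]$, charging the average of the two bids raises the guarantee from $0.047$ to $0.103$.

\paragraph{The optimal mechanism}
For pure common values, Theorem \ref{thm:optimal} gives the supremum of the guarantee over finite, or compact and continuous, mechanisms in which buyers may opt out. In the example just given it is $3/16$, about four times the first-price guarantee. The shortfall from the full surplus is $O(1/\sqrt N)$, and I find the limiting constant.

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. The reduction is in Section \ref{sec:reduction} and the main theorem in Section \ref{sec:char}. Sections \ref{sec:asym}, \ref{sec:ranking} and \ref{sec:optimal} take up asymmetric priors, the ranking and the optimal mechanism. Section \ref{sec:conclusion} lists what remains open. Longer proofs are in the Appendix.

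\section{Related Literature}\label{sec:lit}

The paper draws on work on first-price guarantees, on coarse equilibria, and on robust design.

First, the closest paper is \citet{Zhang2026}. I take from it the closed form of the obedience constraint, the competing bid of a randomly drawn buyer, and the quantile bound that it calls the chain. Zhang also observes that a small bid premium can steer the good to the buyer with the highest value. The new steps are the passage to the average value, the reduction for arbitrary priors, and the treatment of $\theta>0$. For Bayesian bidders, \citet{BBM2017} show that the relevant statistic is the average of the $N-1$ lowest values, and \citet{BBM2019} rank the first-price auction first among standard auctions.

Second, coarse correlated equilibrium goes back to \citet{Moulin1978}. Under complete information, \citet{Feldman2016} prove that first-price revenue is at least $1-2/e$ times the second-highest value, and they solve the case of equal values. Their constructions use a common bid with a convenient tie-breaking rule, and yield approximate equilibria under other rules. I use the same kind of outcome, but approximate it by exact equilibria under uniform tie-breaking. \citet{Hartline2015} and \citet{Ahunbay2024} let deviations depend on a privately known value, and \citet{Ipsen2026} study swap regret. Those solution concepts are more demanding than the one used here.

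Third, \citet{Du2018} and \citet{Brooks2021} design robust common-value mechanisms for Bayesian bidders. The mechanisms of Section \ref{sec:optimal} are versions of the two-action mechanisms of \citet{BDZ2025}, who show that the expected price can converge to the expected value in large markets. As I recall it, that line of work also contains two ideas used below. One is to bound revenue through the deviation ``always buy.'' The other is to reduce a mechanism to two actions under coarse obedience, a form of dual reduction \citep{Myerson1997,Brooks2024}. I claim neither idea. What I add is the exact optimum at each $N$ and the rationing rule needed to approach it.

\section{Model}\label{sec:model}

\subsection{Setup}
One good is offered to $N\ge2$ risk-neutral buyers. The value profile $v\in[0,\bar v]^N$ has law $\pi$. The prior is \emph{symmetric} if it is invariant under permutations of the buyers, and \emph{non-degenerate} if it is not a point mass. Buyer $i$ is \emph{null} if $v_i=0$ almost surely, and I assume that some buyer is not null. Write
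\[
z\coloneqq\frac1N\sum_iv_i,\qquad m\coloneqq\E[z],\qquad W\coloneqq\E[\max_iv_i],
\]
so that $0<m\le W\le Nm$.

For a random variable $x\in[0,\bar v]$, let $F_x$ be its cdf, $F_x^{-1}$ its quantile function, and $\Phi_x(q)\coloneqq\int_0^qF_x^{-1}$. I drop the subscript when $x=z$. The rearrangement inequality says that
\begin{equation}\label{eq:HL}
\E[x\one_B]\ge\Phi_x(\Pr(B))\qquad\text{for every event }B.
\end{equation}
The \emph{rank} of $x$ is $U=F_x(x-)+\xi\,(F_x(x)-F_x(x-))$, where $\xi$ is an independent uniform variable on $[0,1]$. It is uniform, and $x=F_x^{-1}(U)$ almost surely.

Fix $\theta\in[0,1/N]$. In the \emph{$\theta$-auction}, bids lie in $[0,\bar v]$, the highest bidder wins, and ties are broken uniformly. The winner pays $(1-\theta)a_{(1)}+\theta a_{(2)}$, where $a_{(1)}\ge a_{(2)}$ are the two highest bids. The first-price auction is the case $\theta=0$. If $q_i(a)$ is the probability that $i$ wins and $M_i\coloneqq\max_{j\ne i}a_j$, then $i$'s payoff is
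\[
u_i(v,a)=q_i(a)\big(v_i-(1-\theta)a_i-\theta M_i\big).
\]

\subsection{Coarse Obedience}
\begin{definition}\label{def:bcce}
A \emph{BCCE} is a law of $(v,a)$ with $v\sim\pi$ such that $\E[u_i(v,a)]\ge\E[u_i(v,\delta,a_{-i})]$ for every buyer $i$ and every fixed action $\delta$. The infimum of expected revenue over the BCCE of the $\theta$-auction is $CRG_\theta(\pi)$, and $CRG\coloneqq CRG_0$.
\end{definition}

This is the reduced formulation of \citet[Lemma 1 and Section 7]{Zhang2026}, which already accounts for all information structures. For real $\delta$, define
\[
d_\delta(x,c)\coloneqq\big(x-(1-\theta)\delta-\theta c\big)\one\{c\le\delta\}.
\]
This is the payoff from bidding $\delta$ with value $x$ against the competing bid $c$, if the bidder wins ties.

\begin{lemma}[Closed constraint]\label{lem:closed}
In a BCCE, $\E[u_i]\ge\E[d_\delta(v_i,M_i)]$ for every $i$ and every real $\delta$. In particular, $\E[u_i]\ge0$.
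\end{lemma}
\begin{proof}
If $\delta\in[0,\bar v]$ is not an atom of $M_i$, this is Definition \ref{def:bcce}. Limits from above give every $\delta\in[0,\bar v)$. A limit from below gives $\delta=\bar v$, since $d_{\bar v}(v_i,\bar v)\le0$. Finally, $d_\delta\le d_{\bar v}$ for $\delta>\bar v$, and $d_\delta=0\le d_0$ for $\delta<0$.
\end{proof}

\section{The Common Price Reduction}\label{sec:reduction}

If all buyers submit the same bid, the good goes to a random buyer, which wastes surplus when values differ. I therefore keep the single price and let the winner be chosen freely.

\begin{definition}
A \emph{common price outcome} is a law of $(v,c,w)$ with $v\sim\pi$, a price $c\in[0,\bar v]$, and a winner $w\in\{1,\dots,N\}$. Buyer $i$'s \emph{slack} is
\[
s_i\coloneqq\E[(v_i-c)\one\{w=i\}]-\sup_\delta\E[d_\delta(v_i,c)].
\]
The outcome is \emph{obedient} if $s_i\ge0$ for all $i$.
\end{definition}

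The supremum is nonnegative, and it is the same over $\mathbb R$ as over $[0,\bar v]$. Such an outcome need not be a BCCE, because the auction breaks ties uniformly. With positive slack it is a limit of BCCE.

\begin{lemma}[Breaking ties]\label{lem:ties}
Suppose a common price outcome never assigns the good to a null buyer and has $s_i>0$ for every other buyer. Then $CRG_\theta(\pi)\le\E[c]$.
\end{lemma}

\begin{proposition}[Common Price Reduction]\label{prop:reduction}
In the first-price auction, for every prior $\pi$,
\begin{equation}\label{eq:reduction}
CRG(\pi)=\inf\big\{\E[c]:(v,c,w)\text{ is an obedient common price outcome}\big\}.
\end{equation}
\end{proposition}

Both proofs are in Appendix \ref{app:reduction}. The reduction distinguishes two kinds of states. If the winner bids at most their value, raising the losing bids to the winning bid removes only profitable deviations. If the winner overbids, the good is reassigned to a buyer with the highest value, and the price is capped at that value. The former winner is then spared a loss, which covers any increase in their payoff from deviating.

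\section{Characterization}\label{sec:char}

\subsection{The Average-Buyer Program}
Let $\kappa\coloneqq1/(1-\theta)$. For a rent $K\in[0,m]$, define
\begin{equation}\label{eq:R}
\Rc_\theta(K)\coloneqq\kappa\int_0^1\big(\Phi(q)-K\big)^+q^{\kappa-2}\,dq,
\qquad
g_\theta(K)\coloneqq W-NK-\Rc_\theta(K).
\end{equation}
The proof will show that $\Rc_\theta(K)$ is the lowest expected price at which a fictitious buyer with value $z$ earns at most $K$ from every fixed bid. The term $W-NK$ is the revenue left when the allocation is efficient and each buyer keeps $K$.

The function $\Rc_\theta$ is continuous, convex and strictly decreasing on $[0,m]$, with $\Rc_\theta(m)=0$. Since $\Phi(q)\le mq$, we have $\Rc_\theta(0)\le m$, strictly if $z$ is not constant. So $g_\theta$ is concave, with $g_\theta(0)\ge W-m\ge0$ and $g_\theta(m)=W-Nm\le0$. Let $K^*$ be its largest zero in $[0,m]$. Then
\begin{equation}\label{eq:sign}
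g_\theta(K)\ge0\iff K\le K^*.
\end{equation}
If $\pi$ is non-degenerate, then $W>m$ or $z$ is not constant, so $g_\theta(0)>0$. In that case $K^*>0$ is the only zero.

Finally, let $q_K\coloneqq\max\{q\in[0,1]:\Phi(q)\le K\}$, and define the price schedule
\begin{equation}\label{eq:C}
C_K(q)\coloneqq\kappa\,q^{-\kappa}\int_0^qF^{-1}(t)\one\{t>q_K\}\,t^{\kappa-1}\,dt,\qquad q\in(0,1].
\end{equation}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $\pi$ be a symmetric prior on $[0,\bar v]^N$ and let $\theta\in[0,1/N]$. Then
\[
CRG_\theta(\pi)=W-NK^*=\Rc_\theta(K^*).
\]
This is the revenue of the obedient common price outcome in which $c=C_{K^*}(U)$, with $U$ the rank of $z$, and the winner is drawn uniformly from the buyers with the highest value. It is positive if and only if, with positive probability, at least two buyers have positive values. If $\pi$ is not symmetric, $CRG_\theta(\pi)\ge W-NK^*$ still holds.
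\end{theorem}

The proof is in Appendix \ref{app:char}. Theorems 1 and 6 of \citet{Zhang2026} are the case $\theta=0$ and $v_1=\dots=v_N$.

To see why the average value appears, add up the buyers' payoffs from the same deviation $\delta$. Above the top bid every buyer would win, so the sum involves $Nz$. Below the second bid nobody would win. In between only the actual winner would, and a winner whose value is below $z$ makes the deviation less attractive. But such a winner also reduces the buyers' surplus, by the gap between the highest value and their own. That loss is at least as large, so misallocating the good cannot help to lower revenue.

The next result settles the question about attainment. Theorem 4 of \citet{Zhang2026} is the bound $CRG(\pi)\ge W-N\tilde K$, where $\tilde K$ is defined like $K^*$ with $\theta=0$ and with $\Phi_{v_1}$ in place of $\Phi$.

\begin{proposition}[Strictness and attainment]\label{prop:strict}
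Let $\pi$ be symmetric and $\theta=0$.
\begin{enumerate}
\item[(i)] If $v_1$ has a positive density on $[0,\bar v]$ and $\Pr(v_1=\dots=v_N)=0$, then $CRG(\pi)>W-N\tilde K$.
\item[(ii)] If the highest value is unique with positive probability, no BCCE attains $CRG(\pi)$.
\end{enumerate}
\end{proposition}

\begin{example}[Independent uniform values]
Let the values be independent and uniform on $[0,1]$. For $N=2$ we have $W=2/3$ and $\Phi(q)=q-\frac12+\frac{\sqrt2}3(1-q)^{3/2}$ for $q\ge\frac12$. Solving numerically gives $CRG\approx0.0206$, against the earlier bound of $0.0176$. As $N\to\infty$, $\tilde K\to0$ and the earlier bound tends to $1/4$. The guarantee tends to $1/2$ by Proposition \ref{prop:rate} below.
\end{example}

\subsection{Large Markets}
Let $RG(\pi)$ be the first-price guarantee over all information structures and Bayes Nash equilibria. Let $y$ be the average of the $N-1$ lowest values. For symmetric $\pi$ under which $y$ has no atoms, Theorem 1 of \citet{BBM2017} gives, in quantile form,
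\begin{equation}\label{eq:BBM}
RG(\pi)=\int_0^1\!\!\int_0^1F_y^{-1}(qs)\,\tfrac{N-1}{N}s^{-1/N}\,ds\,dq .
\end{equation}
Zhang shows that $RG-CRG$ has order $\log N/N$ for a fixed common-value prior with a continuous positive density. Theorem \ref{thm:main} yields a bound that is uniform over priors.

\begin{proposition}[The cost of coarseness]\label{prop:rate}
If $\pi$ is symmetric and $y$ has no atoms, then
\[
0\le RG(\pi)-CRG(\pi)\le\bar v\,\frac{1+\log N}{N}.
\]
If the values are independent draws from a fixed atomless distribution with mean $m$ whose support contains $\bar v$, then as $N\to\infty$,
\[
CRG\to m\qquad\text{and}\qquad RG-CRG=\big(\bar v-m+o(1)\big)\frac{\log N}{N}.
\]
\end{proposition}

Since $m$ can be arbitrarily small, the leading constant in the uniform bound is the best possible. Propositions \ref{prop:strict} and \ref{prop:rate} are proved in Appendix \ref{app:char}.

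\section{Asymmetric Priors}\label{sec:asym}

In this section $\theta=0$ and the prior is arbitrary. Give each buyer a continuous weight function $\alpha_i:[0,\bar v]\to\mathbb R_+$ on deviations, with total mass $|\alpha_i|\coloneqq\int_0^{\bar v}\alpha_i$.

\begin{theorem}[Arbitrary priors]\label{thm:arbitrary}
For every prior $\pi$ on $[0,\bar v]^N$, the infimum in \eqref{eq:reduction} is attained, and
\[
CRG(\pi)=\sup_{\alpha}\ \E_\pi\Big[\min_{c\in[0,\bar v]}\Big\{c-\max_i|\alpha_i|(v_i-c)+\sum_i\int_c^{\bar v}(v_i-\delta)\alpha_i(\delta)\,d\delta\Big\}\Big].
\]
\end{theorem}

The proof, in Appendix \ref{app:asym}, applies a minimax theorem to Proposition \ref{prop:reduction}. The reduction is what makes this possible, since it removes the discontinuity at ties. Each $\alpha$ certifies a lower bound through a one-dimensional minimization at each value profile, and these bounds leave no gap.

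The reduction can be solved further when one buyer's value is a fixed fraction of the other's.

\begin{proposition}[Proportional values]\label{prop:proportional}
Let $N=2$ and $v=(x,\lambda x)$, where $x\in[0,\bar v]$ is random and $\lambda\in(0,1]$. Put
\[
\psi_{K,L}(q)\coloneqq\frac{\max\{0,\ \Phi_x(q)-K,\ \lambda(\Phi_x(q)-L)\}}{q},\qquad \Rc(K,L)\coloneqq\int_0^1\psi_{K,L}(q)\,dq.
\]
Then $CRG(\pi)=\min\{\Rc(K,L):0\le L\le K,\ K+L+\Rc(K,L)\le\E[x]\}$.
\end{proposition}

In the outcome constructed in Appendix \ref{app:asym}, the weak buyer receives the good for free at the lowest values, and the strong buyer pays all of the revenue.

\section{Ranking Across Auctions}\label{sec:ranking}

Following \citet{BBM2019}, Zhang calls an auction \emph{standard} if the highest bidder wins and the symmetric independent private values model has a monotone pure equilibrium. In addition, ties are broken uniformly, only the winner pays, and the price is at most $a_{(1)}$, with equality when $a_{(1)}=a_{(2)}$. The $\theta$-auction, a familiar pricing rule \citep{Guth1986}, meets these conditions.\footnote{For the equilibrium, let values be independent and identically distributed with a positive density, let $x$ be the highest rival value, and build $C_0$ in \eqref{eq:C} from $F_x$. Let each type $t$ bid $C_0(F_x(t))$, which is strictly increasing in $t$. By \eqref{eq:identity} below, bidding as type $t$ wins with probability $F_x(t)$ at an expected payment of $\Phi_x(F_x(t))$, exactly as in the second-price auction. So no type gains by imitating another, and a bid above the range only raises the price.}

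\begin{proposition}[First price is not the best standard auction]\label{prop:ranking}
Let $\pi$ be symmetric and non-degenerate, and suppose that with positive probability at least two buyers have positive values. Then $CRG_\theta(\pi)$ is strictly increasing in $\theta$ on $[0,1/N]$.
\end{proposition}
\begin{proof}
Let $\psi_K(q)\coloneqq(\Phi(q)-K)^+/q$. The substitution $s=q^\kappa$ gives $\Rc_\theta(K)=\int_0^1\psi_K(s^{1-\theta})\,ds$. For $0<K<m$, the function $\psi_K$ is nondecreasing, and it is strictly increasing on $[q_K,1]$, where $q_K<1$. Hence $\Rc_\theta(K)$ is strictly increasing in $\theta$. Let $\theta<\theta'$ and let $K^*_\theta$, $K^*_{\theta'}$ be the corresponding rents. The hypotheses give $0<K^*_\theta<m$, so $g_{\theta'}(K^*_\theta)<0$. By \eqref{eq:sign}, $K^*_{\theta'}<K^*_\theta$, and Theorem \ref{thm:main} gives the claim.
\end{proof}

A weight on the second bid makes it cheaper to outbid a low common price, so low prices are harder to sustain. It also rewards the buyers for spreading their bids apart. As long as $\theta\le1/N$, the price is still at least the competing bid faced by the average buyer, and this second effect does no harm.

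\begin{example}[Uniform common value]
For a common value uniform on $[0,1]$ and $\theta=1/N$, we have $K=q_K^2/2$, and $g_\theta(K)=0$ reduces to $q_K^{\kappa+1}=1/(2N)$. Hence
\[
CRG_{1/N}=\tfrac12-\tfrac14(2N)^{1/(2N-1)}.
\]
\end{example}

\section{The Optimal Mechanism}\label{sec:optimal}

Now let the buyers have a pure common value, written $v$, with cdf $F$ and mean $m$. A \emph{mechanism} has compact metric action sets $A_i$, continuous allocation probabilities $q_i(a)\ge0$ with $\sum_iq_i(a)\le1$, and continuous payments $t_i(a)\in\mathbb R$. Each buyer has an opt-out action $0$ with $t_i(0,a_{-i})\le0$. Payoffs are $u_i=vq_i-t_i$, revenue is $\sum_it_i$, and BCCE are as in Definition \ref{def:bcce}. All finite mechanisms with an opt-out action qualify, including auctions on a finite bid grid that contains zero. Let $CRG_N^*$ be the supremum of the guarantee over mechanisms.

For $p\in(0,1)^N$, let $P$ be the law of a random set $S$ that contains each buyer $i$ independently with probability $p_i$. Let $P_k\coloneqq\Pr(|S|=k)$ and $Q_k\coloneqq P_0+\dots+P_k$, with $Q_{-1}=P_{N+1}=0$. Cut the prior into consecutive cells of probabilities $P_0,\dots,P_N$. Define the mean of cell $k$, and a sum that pairs each probability with the mean of the cell below it:
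\[
m_k\coloneqq\frac{\Phi(Q_k)-\Phi(Q_{k-1})}{P_k},\qquad V(p)\coloneqq\sum_{k=1}^NP_k\,m_{k-1}.
\]

\begin{theorem}[Optimal mechanism]\label{thm:optimal}
For every common-value prior on $[0,\bar v]$,
\[
CRG^*_N=\sup_{p\in(0,1)^N}V(p).
\]
For each $p$, the two-action mechanism described below guarantees at least $V(p)$.
\end{theorem}

\paragraph{The mechanism}
Put $\omega_i\coloneqq p_i/(1-p_i)$ and $\rho_k\coloneqq P_{k+1}/P_k$. Each buyer enters or opts out. If the set $T$ of entrants is nonempty, entrant $i$ receives the good with probability $q_i(T)$, and the recipient pays $\tau_{|T|}$. The rationing probabilities sum to one and satisfy
\begin{equation}\label{eq:ration}
\sum_{i\notin S}\omega_i\,q_i(S\cup\{i\})=\rho_{|S|}\qquad\text{for every set }S.
\end{equation}
Lemma \ref{lem:ration} constructs such a rule. When the $p_i$ are equal, uniform rationing works. The prices are
\begin{equation}\label{eq:prices}
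\tau_k\coloneqq\frac1{P_k}\sum_{j=k}^NP_jb_j,\quad\text{where}\quad b_{k+1}-b_k=(\rho_k-\rho_{k+1})F^{-1}(Q_k),\quad\sum_{k=0}^NP_kb_k=0 .
\end{equation}
Although the buyers are identical, the supremum cannot always be restricted to equal $p_i$.\footnote{Let $N=2$, and let $v=2$ with probability $1/16$ and $v=1$ otherwise. If $p_1=p_2\ge1/4$, then $m_0=m_1=1$ and $V<1$. If $p_1=p_2<1/4$, then $V\le2(1-P_0)<1$. With $p_2=1/32$ and $p_1\to1$, however, $V\to\frac{31}{32}+\frac1{31}>1$.}

\begin{corollary}\label{cor:optimal}
\begin{enumerate}
\item[(i)] For a common value uniform on $[0,1]$, the choice $p_i=1/2$ is optimal, and
\[
CRG^*_N=\frac12-\binom{2N+1}{N}2^{-(2N+1)} .
\]
\item[(ii)] Let $I(q)$ be the standard normal density at the $q$-quantile of the standard normal law, with $I(0)=I(1)=0$. For every common-value prior on $[0,\bar v]$,
\[
\lim_{N\to\infty}\sqrt N\,\big(m-CRG_N^*\big)=2\int_0^{\bar v}I(F(x))\,dx .
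\]
\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{app:optimal}. With two buyers and a uniform value, a lone entrant pays $3/16$. If both enter, a coin decides who buys, at the price $3/8$. Table \ref{tab} compares the three formats.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$N$ & 2 & 3 & 5 & 10 & $\infty$\\
\midrule
First price \citep{Zhang2026} & 0.0471 & 0.0939 & 0.1453 & 0.1916 & 1/4\\
$\theta$-auction with $\theta=1/N$ & 0.1031 & 0.1423 & 0.1771 & 0.2073 & 1/4\\
Optimal mechanism & 0.1875 & 0.2266 & 0.2744 & 0.3318 & 1/2\\
\bottomrule
\end{tabular}
\caption{Coarse revenue guarantees for a common value uniform on $[0,1]$.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under a symmetric prior, the coarse guarantee of the first-price auction depends on two features of the values. The law of their average determines how tempting a fixed bid is, and the expected highest value determines how much rent is available to offset that temptation. The same formula shows that a small weight on the second bid helps the seller. With pure common values, two actions per buyer suffice to approach the best guarantee among compact, continuous mechanisms.

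Some problems remain. For general asymmetric priors my formula is variational, and I have no closed form. I do not treat $\theta>1/N$, so the best standard auction is not identified. The optimal mechanism is characterized only for pure common values.

\appendix

\section{Proofs for Section \ref{sec:reduction}}\label{app:reduction}

In this appendix, normalize $\bar v=1$.

\subsection*{Proof of Lemma \ref{lem:ties}}
Let $\eps\in(0,1/4)$, let $\xi$ be an independent uniform variable on $[0,1]$, and put $x\coloneqq(1-2\eps)c+\eps\xi$. Buyer $w$ bids $x+\eps^2$ and everyone else bids $x$. All bids lie in $[0,1]$ and are within $2\eps$ of $c$. So revenue and each buyer's payoff are within $2\eps$ of their values in the common price outcome.

Consider a deviation by $i$ to $\delta\in[0,1]$. We have $x\le M_i\le x+\eps^2$, and $x$ has a density bounded by $1/\eps$. Outside the event $\{\delta-\eps^2\le x\le\delta\}$, whose probability is at most $\eps$, the deviation wins exactly when $x\le\delta$. Since $|M_i-c|\le2\eps$, it earns at most
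\[
\E\big[(v_i-(1-\theta)\delta-\theta c)\one\{x\le\delta\}\big]+3\eps .
\]
Given $\xi$, the event $\{x\le\delta\}$ equals $\{c\le\delta_\xi\}$, where $\delta_\xi\coloneqq\min\{1,(\delta-\eps\xi)/(1-2\eps)\}\le\delta+2\eps$. As $\xi$ is independent of $(v,c)$, the deviation earns at most $\sup_{\delta'}\E[d_{\delta'}(v_i,c)]+5\eps$. It is therefore unprofitable once $7\eps\le s_i$. A null buyer earns zero and cannot earn more. The bids thus form a BCCE for all small $\eps$, and their revenue tends to $\E[c]$. \qed

\subsection*{Proof of Proposition \ref{prop:reduction}}

\paragraph{Step 1: from a BCCE to a common price.}
Fix a BCCE. Let $j$ be the winner after tie-breaking and let $b\coloneqq a_{(1)}$. Set $c\coloneqq\min\{b,\max_iv_i\}$. Let $w=j$ if $v_j\ge b$, and otherwise let $w$ be the first buyer with the highest value. Then $c\le b$ and $v_w\ge c$. I claim that in every state, for all $i$ and $\delta$,
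\begin{equation}\label{eq:pointwise}
(v_i-\delta)\one\{c\le\delta\}-(v_i-c)\one\{w=i\}\ \le\ (v_i-\delta)\one\{M_i\le\delta\}-(v_i-b)\one\{j=i\}.
\end{equation}
There are three cases.
\begin{itemize}
\item Let $i\ne j$, so that $M_i=b$. The indicators involving $\delta$ differ only if $c\le\delta<b$. Then $c$ is the highest value, so $v_i-\delta\le0$. Also $(v_i-c)\one\{w=i\}\ge0$.
\item Let $i=j$ and $v_i\ge b$. Then $c=b$ and $w=i$. The two sides differ only if $M_i\le\delta<b$, and then the right side is larger by $v_i-\delta>0$.
\item Let $i=j$ and $v_i<b$. Then $c\ge v_i$, so the left side is at most $(v_i-\delta)\one\{c\le\delta\}\le0$. If $\delta\le b$, the right side is $b-\delta$ or $b-v_i$, and both are nonnegative. If $\delta>b$, the left side is at most $v_i-\delta$ and the right side is $b-\delta$.
\end{itemize}
By Lemma \ref{lem:closed}, the right side of \eqref{eq:pointwise} has nonpositive expectation. So $(v,c,w)$ is obedient, and $\E[c]\le\E[b]$. This proves ``$\ge$'' in \eqref{eq:reduction}.

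\paragraph{Step 2: an outcome with positive slack.}
I construct the outcome conditionally on $v$. If $v=0$, give the good to a fixed non-null buyer at price zero. Otherwise let $y_1<\dots<y_r$ be the distinct positive values, and put
\[
y_0=0,\qquad \Delta_l=y_l-y_{l-1},\qquad n=3N,\qquad \Lambda=N2^{n+2}/\min_l\Delta_l .
\]
For $1\le l\le r$ and $1\le k\le n$, choose the price $y_l-2^{-k}\Delta_l$ with probability proportional to the weight $\Lambda^l2^k$. At this price, which I say belongs to group $l$, draw the winner uniformly from the buyers with value $y_l$. The construction is measurable in $v$.

Compute conditional payoffs with the unnormalized weights. A buyer with value $y_l$ earns at least $n\Lambda^l\Delta_l/N=3\Lambda^l\Delta_l$. A deviation to $\delta\ge y_l$ earns at most zero. A deviation to $\delta<y_l$ wins at no price in a group above $l$. If $k$ is the largest index at which it wins in group $l$, that group contributes at most $2^{-k}\Delta_l\cdot\Lambda^l2^{k+1}=2\Lambda^l\Delta_l$. The lower groups contribute at most their total weight, which is at most $N2^{n+1}\Lambda^{l-1}\le\Lambda^l\Delta_l/2$.

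The conditional slack is therefore positive when $v_i>0$, and it is zero when $v_i=0$. The slack is at least the expected conditional slack, so $s_i>0$ for every non-null buyer. Null buyers almost surely do not win.

\paragraph{Step 3: from a common price to a BCCE.}
Take an obedient outcome. Each buyer's payoff is nonnegative, so a null buyer wins only at price zero. Giving the good to a non-null buyer in those states lowers no slack. Now mix the result with the outcome of Step 2, with weight $\eta>0$ on the latter. Slack is concave in the law of $(v,c,w)$, so the mixture satisfies the hypotheses of Lemma \ref{lem:ties}. Letting $\eta\downarrow0$ proves ``$\le$'' in \eqref{eq:reduction}. \qed

\section{Proofs for Section \ref{sec:char}}\label{app:char}

The following lemma extends Zhang's chain to $\theta>0$.

\begin{lemma}[Chain]\label{lem:chain}
Let $x,c\in[0,\bar v]$ be random variables with $\E[d_\delta(x,c)]\le K$ for all real $\delta$, and write $C=F_c^{-1}$. Then
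\begin{equation}\label{eq:chain}
(1-\theta)\,q\,C(q)+\theta\,\Phi_c(q)\ge\big(\Phi_x(q)-K\big)^+\qquad\text{for all }q\in(0,1).
\end{equation}
If $x=z$ and $K\le m$, then $\E[c]\ge\Rc_\theta(K)$.
\end{lemma}
\begin{proof}
Fix $q$ and let $\delta=C(q)$. Put $q_-=\Pr(c<\delta)$ and $q_+=\Pr(c\le\delta)$, so that $q_-\le q\le q_+$. Let $h(t)\coloneqq\Phi_x(t)-(1-\theta)\delta t-\theta\Phi_c(t)$. The hypothesis at $\delta$ and \eqref{eq:HL} give $h(q_+)\le K$. The limit of the hypothesis from below gives $h(q_-)\le K$. On $[q_-,q_+]$, $\Phi_c$ is affine and $\Phi_x$ is convex, so $h(q)\le K$. The left side of \eqref{eq:chain} is also nonnegative, which proves \eqref{eq:chain}.

Multiply \eqref{eq:chain} by $\kappa q^{\kappa-2}$. Since $\kappa(1-\theta)=1$ and $\kappa\theta=\kappa-1$, the left side becomes, almost everywhere, the derivative of the Lipschitz function $q^{\kappa-1}\Phi_c(q)$. Its integral over $[0,1]$ is $\Phi_c(1)=\E[c]$. For $x=z$, the right side integrates to $\Rc_\theta(K)$.
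\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the lower bound.}
This step does not use symmetry. Fix a BCCE with revenue $R$ and winner $j$, and put $K\coloneqq(W-R)/N$. By Lemma \ref{lem:closed}, $0\le\sum_i\E[u_i]=\E[v_j]-R\le W-R$, so $K\in[0,m]$.

Let $J$ be an independent, uniformly drawn buyer, and put $c\coloneqq M_J$. The winner faces $a_{(2)}$ and the others face $a_{(1)}$. Because $\theta\le1/N$,
\begin{equation}\label{eq:pool}
\E[c]=\E\big[\tfrac{N-1}Na_{(1)}+\tfrac1Na_{(2)}\big]\le R .
\end{equation}
The set $\{i:M_i\le\delta\}$ is empty if $\delta<a_{(2)}$, contains every buyer if $\delta\ge a_{(1)}$, and is $\{j\}$ otherwise. Since $\sum_i(z-v_i)=0$, in every state
\[
\sum_id_\delta(z,M_i)-\sum_id_\delta(v_i,M_i)=(z-v_j)\one\{a_{(2)}\le\delta<a_{(1)}\}\le\max_iv_i-v_j .
\]
Taking expectations and using Lemma \ref{lem:closed},
\[
N\,\E[d_\delta(z,c)]\le\big(\E[v_j]-R\big)+\big(W-\E[v_j]\big)=NK\qquad\text{for all }\delta .
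\]
Lemma \ref{lem:chain} and \eqref{eq:pool} now give
\begin{equation}\label{eq:sandwich}
W-NK=R\ge\E[c]\ge\Rc_\theta(K).
\end{equation}
By \eqref{eq:sign}, $K\le K^*$, that is, $R\ge W-NK^*$.

\paragraph{Step 2: the candidate outcomes.}
Let $\pi$ be symmetric and $K\in[0,m]$. The function $f_K(t)\coloneqq F^{-1}(t)\one\{t>q_K\}$ is nondecreasing, and $C_K(q)=\kappa\int_0^1f_K(qs)s^{\kappa-1}ds$. So $C_K$ is nondecreasing with values in $[0,\bar v]$. By \eqref{eq:C} it is locally Lipschitz on $(0,1]$, and $(1-\theta)qC_K'=f_K-C_K$ almost everywhere. Hence
\begin{equation}\label{eq:identity}
(1-\theta)\,q\,C_K(q)+\theta\int_0^qC_K=\big(\Phi(q)-K\big)^+,
\end{equation}
since both sides tend to zero as $q\downarrow0$ and have derivative $f_K$. Integrating as in Lemma \ref{lem:chain} gives $\int_0^1C_K=\Rc_\theta(K)$.

Let $U$ be the rank of $z$, let $c=C_K(U)$, and draw $w$ uniformly from the buyers with the highest value. Relabeling the buyers leaves $z$ and $U$ unchanged. So $\E[v_i\mid U]=z$, and each buyer earns
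\[
\frac{W-\Rc_\theta(K)}N=K+\frac{g_\theta(K)}N .
\]
For any $\delta$, the event $\{c\le\delta\}$ is either null or, up to a null set, equal to $\{U\le q\}$ for some $q$ with $C_K(q)\le\delta$. In the second case \eqref{eq:identity} gives
\[
\E[d_\delta(v_i,c)]\le\Phi(q)-(\Phi(q)-K)^+\le K .
\]
Thus $s_i\ge g_\theta(K)/N$ for every buyer. In particular, the outcome with $K=K^*$ is obedient.

\paragraph{Step 3: the upper bound.}
By symmetry no buyer is null. If $W>m$, then $g_\theta(0)>0$, so $K^*>0$ and $g_\theta>0$ on $[0,K^*)$. Lemma \ref{lem:ties} gives $CRG_\theta\le\Rc_\theta(K)$ for every $K<K^*$, and we let $K\uparrow K^*$.

If $W=m$, all values coincide. Let every buyer bid $c=C_{K^*}(U)$, so that each earns $K^*$. A deviation to $\delta$ earns a convex combination of $\E[d_\delta(z,c)]$ and its limit from below, which is at most $K^*$. This is a BCCE with revenue $\Rc_\theta(K^*)$.

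Finally, $\Rc_\theta(K^*)=0$ exactly when $K^*=m$, that is, when $W=Nm$. This says that almost surely at most one value is positive. \qed

\subsection*{Proof of Proposition \ref{prop:strict}}
(i) With $U$ the rank of $z$, symmetry and \eqref{eq:HL} give
\begin{equation}\label{eq:compare}
\Phi(q)=\E[v_i\one\{U\le q\}]\ge\Phi_{v_1}(q)\qquad\text{for all }i\text{ and }q .
\end{equation}
Hence $K^*\le\tilde K$. Values are positive almost surely, so $K^*<m$ and $q^*\coloneqq q_{K^*}<1$. Suppose $K^*=\tilde K$. The two revenue integrals then agree, so by continuity \eqref{eq:compare} is an equality for all $q>q^*$. Since $F_{v_1}$ is continuous and strictly increasing, equality in \eqref{eq:HL} forces $\{U\le q\}=\{F_{v_1}(v_i)\le q\}$ up to a null set. Applying this to all rational $q\in(q^*,1)$ gives $v_i=F_{v_1}^{-1}(U)$ for every $i$, almost surely on $\{U>q^*\}$. This contradicts $\Pr(v_1=\dots=v_N)=0$.

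(ii) Suppose a BCCE attains the guarantee. Then $K=K^*$ and \eqref{eq:sandwich} holds with equalities. Equality in \eqref{eq:pool} gives $a_{(1)}=a_{(2)}$ almost surely, so $M_i=c$ for all $i$. Averaging Lemma \ref{lem:closed} over buyers gives $\E[d_\delta(z,c)]\le K'\coloneqq(\E[v_j]-R)/N$ for all $\delta$. The top bid is always tied, so a buyer with the unique highest value loses with conditional probability at least $1/2$. Hence $\E[v_j]<W$ and $K'<K^*$. Lemma \ref{lem:chain} then gives $R\ge\Rc_0(K')>\Rc_0(K^*)=R$, a contradiction. \qed

\subsection*{Proof of Proposition \ref{prop:rate}}
Every Bayes Nash outcome is a BCCE, so $CRG\le RG$. I compare both with $\Rc_0(0)=\int_0^1\!\int_0^1F^{-1}(qs)\,ds\,dq$.

Since $z-y=(\max_iv_i-y)/N$, we have $0\le F^{-1}-F_y^{-1}\le\bar v/N$. The law of $s$ in \eqref{eq:BBM} is stochastically below the uniform law, and its density is at least $1-1/N$. Hence
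\begin{equation}\label{eq:RGclose}
0\le\Rc_0(0)-RG\le2\bar v/N .
\end{equation}
Next, $\Rc_0(0)-CRG=\int_0^1\min\{\Phi(q),K^*\}\,dq/q$, where $K^*>0$ because $\pi$ is non-degenerate. With $q^*=q_{K^*}$ and $\Phi(q)\le\bar vq$,
\begin{equation}\label{eq:CRGclose}
K^*\log(1/q^*)\le\Rc_0(0)-CRG\le K^*\big(1+\log(\bar v/K^*)\big).
\end{equation}
The right side increases with $K^*$ on $(0,\bar v]$, and $K^*\le\bar v/N$. This proves the uniform bound.

For independent draws, $W\to\bar v$, and the law of large numbers gives $\Rc_0(0)\to m$. By \eqref{eq:CRGclose}, $CRG\to m$, so $NK^*\to\bar v-m>0$. Moreover,
\[
K^*=\Phi(q^*)\ge\tfrac m2\big(q^*-\Pr(z<m/2)\big),
\]
and Chebyshev's inequality gives $\Pr(z<m/2)=O(1/N)$. So $q^*=O(1/N)$, and \eqref{eq:CRGclose} yields $\Rc_0(0)-CRG=K^*(\log N+O(1))$. Combining this with \eqref{eq:RGclose} finishes the proof. \qed

\section{Proofs for Section \ref{sec:asym}}\label{app:asym}

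I use the following case of the minimax theorem of \citet{Fan1953}. Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $\mathcal L:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_Y\mathcal L=\sup_Y\min_X\mathcal L$.

\subsection*{Proof of Theorem \ref{thm:arbitrary}}
The set $X$ of common price outcomes is convex and weakly compact. The function
\[
\ell_\alpha(v,c,w)\coloneqq c-|\alpha_w|(v_w-c)+\sum_i\int_c^{\bar v}(v_i-\delta)\alpha_i(\delta)\,d\delta
\]
is continuous in $(v,c,w)$ and affine in $\alpha$. By Fubini's theorem, $\E[\ell_\alpha]=\E[c]+\sum_i\int_0^{\bar v}\alpha_ir_i$, where
\[
r_i(\delta)\coloneqq\E[(v_i-\delta)\one\{c\le\delta\}]-\E[(v_i-c)\one\{w=i\}].
\]
Each $r_i$ is right-continuous and satisfies $r_i(\bar v)\le r_i(\bar v-)$. If it is positive somewhere in $[0,\bar v]$, it is therefore positive on a subinterval. So $\sup_\alpha\E[\ell_\alpha]$ equals $\E[c]$ at obedient outcomes and $+\infty$ at all others. The minimax theorem shows that the infimum in \eqref{eq:reduction} is attained and equals $\sup_\alpha\min_X\E[\ell_\alpha]$. Only the law of $v$ is constrained in $X$, and a continuous function on a compact product has a measurable selection of minimizers. Hence $\min_X\E[\ell_\alpha]=\E_\pi[\min_{c,w}\ell_\alpha]$, which is the stated expression. \qed

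\subsection*{Proof of Proposition \ref{prop:proportional}}
Take an obedient outcome, and write the two buyers' payoffs as $K\ge0$ and $\lambda L\ge0$. Lemma \ref{lem:chain}, applied to $x$ and to $\lambda x$, gives $F_c^{-1}\ge\psi_{K,L}$, so $\E[c]\ge\Rc(K,L)$. Also
\[
K+L=\E\big[(x-c)\one\{w=1\}+(x-c/\lambda)\one\{w=2\}\big]\le\E[x]-\E[c].
\]
If $L>K$, replacing $L$ by $K$ leaves $\psi_{K,L}$ unchanged. So some feasible pair has $\Rc(K,L)\le\E[c]$.

Conversely, take a feasible pair. Let $U$ be the rank of $x$ and put $c=\psi_{K,L}(U)$. The function $\psi_{K,L}$ is continuous and nondecreasing on $(0,1]$, with values in $[0,\bar v]$. Choose $\hat q$ with $\Phi_x(\hat q)=L$. Give the good to buyer 2 when $U\le\hat q$, where $c=0$, and to buyer 1 otherwise. Buyer 2 earns $\lambda L$, and buyer 1 earns $\E[x]-L-\Rc(K,L)\ge K$. A deviation that wins on $\{U\le q\}$ is at least $\psi_{K,L}(q)$. It earns at most $\Phi_x(q)-q\psi_{K,L}(q)\le K$ for buyer 1, and at most $\lambda\Phi_x(q)-q\psi_{K,L}(q)\le\lambda L$ for buyer 2. The outcome is thus obedient, with $\E[c]=\Rc(K,L)$.

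The feasible set is compact and $\Rc$ is continuous, so the minimum exists. Proposition \ref{prop:reduction} identifies it with $CRG(\pi)$. \qed

\section{Proofs for Section \ref{sec:optimal}}\label{app:optimal}

The polynomial $\sum_kP_kt^k=\prod_i(1-p_i+p_it)$ has only real roots, so Newton's inequalities give $P_k^2\ge P_{k-1}P_{k+1}$. Hence $\rho_0\ge\dots\ge\rho_N=0$. Write $S+i$ for $S\cup\{i\}$, and note that
\begin{equation}\label{eq:balance}
\omega_iP(S)=P(S+i)\qquad\text{for }i\notin S .
\end{equation}

\begin{lemma}[Rationing]\label{lem:ration}
For each nonempty $T$ there are probabilities $(q_i(T))_{i\in T}$, summing to one, such that \eqref{eq:ration} holds.
\end{lemma}
\begin{proof}
For $0\le k<N$, there is a random pair $\mathbf S\subset\mathbf T$ whose marginals are $P$ conditioned on size $k$ and on size $k+1$. This monotonicity is classical \citep{Efron1965}, and I include a proof by induction on $N$. The case $N=1$ is trivial. Let $P'_k$ be the size distribution for the first $N-1$ buyers. Conditional on size $k$, buyer $N$ is included with probability
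\[
r_k=\frac{p_NP'_{k-1}}{p_NP'_{k-1}+(1-p_N)P'_k}.
\]
Here $r_0=0$, $r_N=1$, and $r_k$ is nondecreasing because $P'$ is log-concave. With probability $r_k$, put $N$ in both sets and couple the remainders, of sizes $k-1$ and $k$, by induction. With probability $1-r_{k+1}$, put $N$ in neither set and couple sets of sizes $k$ and $k+1$ by induction. With the remaining probability, draw $\mathbf S$ from the conditional law of size $k$ for the first $N-1$ buyers and let $\mathbf T=\mathbf S+N$. The marginals are as required.

Now let $q_i(T)\coloneqq\Pr(\mathbf T\setminus\mathbf S=\{i\}\mid\mathbf T=T)$. For $|S|=k$,
\[
\frac{P(S)}{P_k}=\Pr(\mathbf S=S)=\sum_{i\notin S}\frac{P(S+i)}{P_{k+1}}\,q_i(S+i).
\]
By \eqref{eq:balance}, this is \eqref{eq:ration}. For $|S|=N$, both sides of \eqref{eq:ration} are zero.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:optimal}}

\paragraph{Step 1: the two-action mechanism guarantees $V(p)$.}
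Set $\tau_{N+1}=0$. By \eqref{eq:prices}, $\tau_0=0$ and $\tau_k-\rho_k\tau_{k+1}=b_k$ for $0\le k\le N$. Fix a BCCE and let $S$ be the set of entrants, so that revenue is $R=\E[\tau_{|S|}]$. Buyer $i$ does not gain by always entering:
\[
\E\big[\one\{i\notin S\}\,q_i(S+i)\,(v-\tau_{|S|+1})\big]\le0 .
\]
Multiply by $\omega_i$, sum over $i$, and use \eqref{eq:ration}. With $\ell_k(v)\coloneqq b_k+\rho_kv$, this gives
\[
R\ge\E\big[\tau_{|S|}+\rho_{|S|}(v-\tau_{|S|+1})\big]=\E[\ell_{|S|}(v)]\ge\E\big[\min_k\ell_k(v)\big].
\]
We have $\ell_{k+1}(v)-\ell_k(v)=(\rho_k-\rho_{k+1})(F^{-1}(Q_k)-v)$, and the first factor is nonnegative. So $\ell_k$ is the lowest of these lines when the rank of $v$ lies in $(Q_{k-1},Q_k)$. Therefore
\[
R\ge\sum_{k=0}^NP_k(b_k+\rho_km_k)=\sum_{k=0}^{N-1}P_{k+1}m_k=V(p).
\]

\paragraph{Step 2: no mechanism does better.}
Fix a mechanism. Let $\sigma$ be a law of $(v,a)$ with the given value marginal, and let each $\alpha_i$ be a finite, nonzero, nonnegative measure on $A_i$. Put
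\[
\mathcal L(\sigma,\alpha)\coloneqq\E_\sigma\Big[\sum_it_i(a)+\sum_i\int\big(u_i(v,\delta,a_{-i})-u_i(v,a)\big)\,\alpha_i(d\delta)\Big].
\]
The supremum over $\alpha$ is the revenue of $\sigma$ if $\sigma$ is a BCCE, and $+\infty$ otherwise. The laws $\sigma$ form a weakly compact convex set on which $\mathcal L$ is continuous. By the minimax theorem, the guarantee equals $\sup_\alpha\min_\sigma\mathcal L$. It suffices to find, for each $\alpha$, some $\sigma$ and $p$ with $\mathcal L(\sigma,\alpha)\le V(p)$.

Let $\omega_i\coloneqq\alpha_i(A_i)$ and $p_i\coloneqq\omega_i/(1+\omega_i)$, and draw $S$ from $P$. Given $S$, draw the value and the actions independently. The value is $F^{-1}(U)$, with $U$ uniform on $(Q_{|S|-1},Q_{|S|})$. Buyers in $S$ draw their actions from $\alpha_i/\omega_i$, and the others opt out. This defines a law $\sigma$ with the correct value marginal.

Write $q_i(S)$ and $t_i(S)$ for the expected allocation and payment given $S$. For $i\in S$, the deviation term has conditional mean zero, since the deviation has the same law as $i$'s action. For $i\notin S$, its conditional mean is
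\[
\omega_i\big[m_{|S|}q_i(S+i)-t_i(S+i)\big]-\omega_i\big[m_{|S|}q_i(S)-t_i(S)\big].
\]
Here $t_i(S)\le0$, so the second bracket is nonnegative. Dropping it and the payments of buyers outside $S$,
\[
\mathcal L(\sigma,\alpha)\le\sum_SP(S)\Big[\sum_{i\in S}t_i(S)+\sum_{i\notin S}\omega_i\big(m_{|S|}q_i(S+i)-t_i(S+i)\big)\Big].
\]
By \eqref{eq:balance} the payments cancel. What remains is
\[
\sum_{T\ne\emptyset}P(T)\,m_{|T|-1}\sum_{i\in T}q_i(T)\le\sum_{k=1}^NP_km_{k-1}=V(p).
\]
This completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:optimal}}
(i) Set $m_{-1}=P_{-1}=0$. For the uniform prior, $m_k-m_{k-1}=(P_k+P_{k-1})/2$. Since $m=\sum_kP_km_k$, Parseval's identity gives
\[
m-V(p)=\frac12\sum_{k=0}^NP_k(P_k+P_{k-1})=\frac1{4\pi}\int_{-\pi}^{\pi}(1+\cos t)\prod_i\big[1-2p_i(1-p_i)(1-\cos t)\big]dt .
\]
Each factor in the product is nonnegative and is smallest at $p_i=1/2$. At that point, Vandermonde's identity shows that $\sum_kP_k(P_k+P_{k-1})=4^{-N}\big[\binom{2N}N+\binom{2N}{N-1}\big]=4^{-N}\binom{2N+1}N$.

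(ii) Let $h_p:[0,1]\to\mathbb R_+$ interpolate linearly between the values $h_p(Q_k)=P_{k+1}$, for $-1\le k\le N$. Its slope on cell $k$ is $\rho_k-1$, so it is concave. Since $h_p(1)=0$, Fubini's theorem gives
\[
m-V(p)=\sum_{k=0}^N(P_k-P_{k+1})m_k=-\int_0^1F^{-1}(q)h_p'(q)\,dq=\int_0^{\bar v}h_p(F(x))\,dx .
\]
Let $\bar k\coloneqq\sum_ip_i$ and $\nu^2\coloneqq\sum_ip_i(1-p_i)\le N/4$. The local limit theorem for sums of independent Bernoulli variables \citep[see][]{Pitman1997} states that
\[
\sup_k\big|\nu P_k-\varphi\big((k-\bar k)/\nu\big)\big|\to0\qquad\text{as }\nu\to\infty,
\]
where $\varphi$ is the standard normal density.

Fix $q\in(0,1)$ and take any sequence of vectors $p$, one for each $N$. Let $k$ satisfy $Q_{k-1}<q\le Q_k$, so that $h_p(q)$ lies between $P_k$ and $P_{k+1}$. Along a subsequence with $\nu\to\infty$, the central limit theorem shows that $(k-\bar k)/\nu$ tends to the normal $q$-quantile, and hence $\nu h_p(q)\to I(q)$. Along a subsequence with $\nu$ bounded, Chebyshev's inequality keeps $\max_jP_j$ away from zero, and concavity gives $h_p(q)\ge\min\{q,1-q\}\max_jP_j$. It follows that $\liminf\sqrt N\,h_p(q)\ge2I(q)$. Choosing $p$ within $1/N$ of optimal and applying Fatou's lemma shows that the lower limit of $\sqrt N(m-CRG_N^*)$ is at least the stated value.

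For the upper limit take $p_i=1/2$, so that $\nu=\sqrt N/2$. Then $\sqrt N\,h_p(q)\to2I(q)$ for all $q\in[0,1]$, including the endpoints, where $h_p(0)=2^{-N}$ and $h_p(1)=0$. Also $h_p\le\max_kP_k\le N^{-1/2}$. Dominated convergence completes the proof. \qed

\end{document}
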